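# Two Regularizers Determine Distributed Linear-Bandit Regret on Every Action Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooled exploration splits the regret of a distributed linear bandit into a network cost and a bandit cost shared among $N$ agents. The known split describes the hardest set of $K$ actions in dimension $r$. We ask whether pooling attains the best possible rate on *each* action set.

It does. We attach two numbers to the action set. The full-information constant $\mathfrak f$ is classical. The bandit constant $\mathfrak b$ is defined by a convex program over regularizers. For affine losses and an adaptive adversary, the minimax per-agent pseudo-regret on any finite action set and any connected graph of diameter $B$ is

$$\Theta\left(\mathfrak b\sqrt{T/N}+\mathfrak f\sqrt{BT}\right)$$

for all large $T$, with numerical constants. Either term can be polynomially smaller than in the known bound. The algorithm sends $r$ scalars per edge and round, and its guarantee holds at every horizon with an additive $O(Br^8\log^4T)$. For one agent, the theorem shows that follow-the-regularized-leader with the standard unbiased estimator is asymptotically optimal, up to a numerical constant, on every finite action set.

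## 1 Introduction

In a distributed linear bandit, each agent sees one value of its own local loss per round and is scored on the network's average loss (Qiu et al., 2026). Dewasurendra (2026) showed that exponential weights on pooled estimates has regret

$$\widetilde O\left(\sqrt{(B+r/N)\,T\log K}\right), \tag{1}$$

where $B$ is the time needed to average a vector over the network. The bound suggests that $N$ agents divide the bandit cost by $\sqrt N$, and that bandit feedback becomes free at $N\approx r/B$.

Both suggestions concern a worst case. The factor $\log K$ can be as large as the dimension, or much larger, and it ignores the shape of the action set. For a given set, is the speedup still $\sqrt N$? Does the network charge only for the full-information difficulty of that set? How many agents make bandit feedback free?

The obstacle is that the single-agent rate on a given set is not known. An optimal learner might change its exploration after every observation, and such a learner cannot be run in blocks.

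We work with the variance term of mirror descent,

$$\operatorname{tr}(G^{-1}C^{-1}), \tag{2}$$

where $G$ is the Hessian of the regularizer and $C$ is the covariance of the sampling distribution. This expression is jointly convex. Regularizers with small variance can therefore be averaged, and we use this twice. First, every low-regret algorithm has a value function whose scaling limit has small variance almost everywhere. Averaging turns that limit into a smooth regularizer. Second, local averaging makes any such regularizer stable enough for one sampling distribution to serve all agents for a whole block.

**Contributions.** Put

$$R=\mathfrak b\sqrt{T/N}+\mathfrak f\sqrt{BT}, \tag{3}$$

with the constants defined in Section 2.

- We give a pooled algorithm with regret $13R+O(Br^8\log^4T)$. Its leading term is never worse in order than (1).
- We prove that every algorithm has regret at least $(1/15-o(1))R$. This holds for each action set and each graph, with unrestricted messages.
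- We bound $\mathfrak b$ from below by a volume ratio and evaluate both constants on examples. The number of agents that makes bandit feedback free can be of order $\sqrt r/B$. It can also be arbitrarily large in the plane.

The upper bound covers the linear losses and oblivious adversary of (1). The lower bound on the bandit term lets the adversary add constant offsets and observe past actions.

**Related work.** With full information, the universality of mirror descent is due to Srebro et al. (2011), building on Pisier (1975). See also Gatmiry et al. (2025). For partial feedback, the closest results use the information ratio (Lattimore and György, 2021; Lattimore, 2022) or the decision-estimation coefficient (Foster et al., 2022). They cover more general games, but leave factors that depend on $\log K$ or are subpolynomial in $T$. Sharper linear-bandit rates are known for particular sets (Dani et al., 2007; Bubeck et al., 2012, 2018). We know of no earlier constant-factor characterization for all finite action sets, even with one agent.

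The pooled variance calculation comes from Qiu et al. (2026) and Dewasurendra (2026). Sampling on the axes of a barrier's ellipsoid is from Abernethy et al. (2008). The convexity of (2) goes back to Lieb (1973) and Ando (1979), and we glue local averages by the method of Richberg (1968). Our lower bound adapts the recursion for games with incomplete information (Aumann and Maschler, 1995; De Meyer, 1996) and the limit argument of Barles and Souganidis (1991).

Table 1: Squared per-agent regret divided by $T$, for large $T$.

| Action set | Bound (1) | Minimax, this paper | Terms balance at $N\asymp$ |
|---|---|---|---|
| Cube | $Br+r^2/N$ | $Br+r^2/N$ | $r/B$ |
| Net of the sphere | $(B+r/N)\log K$ | $B+(r/N)\log K$ | $(r/B)\log K$ |
| Cube with extra arms | $B\sqrt r+r^{3/2}/N$ | $B\sqrt r+r/N$ | $\sqrt r/B$ |
| Any finite set | $(B+r/N)\log K$ | $B\mathfrak f^2+\mathfrak b^2/N$ | $\mathfrak b^2/(B\mathfrak f^2)$ |

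The third column hides only numerical constants. We average over a spanning tree, so our $B$ is the diameter. Up to a constant, it is at most the gossip time in (1) (Chung et al., 1994).

## 2 Problem and Algorithm

The $N$ agents occupy a known connected graph of diameter $D$. Set $B=\max\{D,1\}$. The action set is $\Omega=\{a_1,\ldots,a_K\}\subset\mathbb R^r$, with $r\ge1$ and coordinates chosen so that $X=\operatorname{conv}\Omega$ has nonempty interior.

A *legal loss* is an affine function with $|\ell|\le1$ on $\Omega$. Every bounded linear loss is legal. The two classes coincide when the original features lie in a hyperplane that misses the origin, as they do for arms, fixed-size subsets, and matchings.

Before round $t$, an adversary who has seen all earlier actions chooses a legal loss $\ell_t(i,\cdot)$ for each agent. Agent $i$ plays $A_t(i)\in\Omega$, observes $\ell_t(i,A_t(i))$, and exchanges messages with its neighbors. With $\bar\ell_t=N^{-1}\sum_i\ell_t(i,\cdot)$, define

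$$\mathrm{Reg}_T=\max_{i,k}\ \mathbb E\sum_{t=1}^T\big(\bar\ell_t(A_t(i))-\bar\ell_t(a_k)\big).$$

Let $\mathrm{Reg}^*_T$ be its minimax value over all algorithms.

**The bandit constant.** For $p\in\Delta_K$, let $\mu_p$ and $C_p$ be the mean and covariance of an action drawn from $p$. For $x\in\operatorname{int}X$ and $G\succ0$, put

$$V(x,G)=\min_{p:\ \mu_p=x}\operatorname{tr}(G^{-1}C_p^{-1}), \tag{4}$$

where a singular $C_p$ has value $+\infty$. Let $\bar a$ be the average action and $X_\kappa=(1-\kappa)\operatorname{int}X+\kappa\bar a$. Call $\psi\in C^2(X_\kappa)$ *admissible* if $\nabla^2\psi(x)\succ0$ and $V(x,\nabla^2\psi(x))\le1$ at every point. Write $\operatorname{osc}\psi=\sup\psi-\inf\psi$ and define

$$\mathfrak b^2=\lim_{\kappa\downarrow0}\ \inf\{\operatorname{osc}\psi:\ \psi\text{ is admissible on }X_\kappa\}. \tag{5}$$

The infimum increases as $\kappa$ decreases, so the limit exists.

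**The full-information constant.** Let $\|v\|$ be the maximum of $\langle\theta,v\rangle$ over slopes $\theta$ of legal losses. Define

$$\mathfrak f^2=\sup_M\ \mathbb E\sum_t\|M_t-M_{t-1}\|^2. \tag{6}$$

The supremum is over finite dyadic martingales in $X$. Each increment is a fair sign times a vector determined by the earlier signs. Both constants are positive and finite by Proposition 10.

**Block protocol.** Fix $T\ge3$, and put $Y=X_{1/T}$ and $\omega=2\mathfrak b^2$. Choose an admissible $\psi$ on $Y$ with $\operatorname{osc}\psi\le\omega$. Let $\phi$ be an $r$-self-concordant barrier for $Y$, which exists by Lee and Yue (2021). Set

$$\delta=\frac1{400r\log T},\quad\lambda=200\delta\omega,\quad\varrho=\frac{\delta}{4r},\quad\gamma=\frac R\omega,\quad\gamma'=\frac R{\mathfrak f^2},\quad\beta=\left(\frac{24Br}{\gamma\lambda\varrho}\right)^2. \tag{7}$$

Lemma 3 converts $\psi$ into a stable regularizer $\Psi$. Lemma 11 gives a full-information regularizer $\psi_{\rm f}$.

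Divide time into blocks of $2B$ rounds, the last possibly shorter. Odd and even blocks use separate copies of follow-the-regularized-leader (Joulani et al., 2013). If $S$ is the sum of the earlier estimates of the current parity, every agent computes

$$x=\arg\min_{y\in Y}\ \langle S,y\rangle+\gamma\Psi(y)+\gamma'\psi_{\rm f}(y). \tag{8}$$

Optimality gives subgradients $g\in\partial\Psi(x)$ and $g'\in\partial\psi_{\rm f}(x)$ with $S+\gamma g+\gamma'g'=0$. Lemma 3 assigns a matrix $G$ to the pair $(x,g)$. Throughout the block, agents sample independently from

$$p=\tfrac{1-\beta}2\,p^{G}+\tfrac{1-\beta}2\,p^{\phi}+\beta\,p^0. \tag{9}$$

All agents choose the three components by the same rule.

- The distribution $p^G$ attains $V(x,G)$.
- The distribution $p^\phi$ picks one of the $2r$ points $x\pm\nabla^2\phi(x)^{-1/2}e_j\in X$ uniformly and then draws an action with that mean. It has mean $x$ and covariance at least $\nabla^2\phi(x)^{-1}/r$.
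- The fixed design $p^0$ satisfies $(a-\mu_{p^0})^\top C_{p^0}^{-1}(a-\mu_{p^0})\le r$ on $\Omega$ (Kiefer and Wolfowitz, 1960).

The block estimate is

$$Z=\frac1N\sum_{i,t}\widehat\theta_t(i),\qquad\widehat\theta_t(i)=C_p^{-1}(A_t(i)-\mu_p)\,\ell_t(i,A_t(i)). \tag{10}$$

During the next block, agents add their contributions up a breadth-first tree and broadcast $Z$ down it. This takes at most $2D$ rounds and $r$ scalars per edge and round.

## 3 Bandit Regularizers Can Be Averaged

Let $E=\{v\in\mathbb R^K:\sum_kv_k=0\}$. The map $P:E\to\mathbb R^r$ given by $Pv=\sum_kv_ka_k$ is onto. For a positive definite operator $\Gamma$ on $E$, put $[\Gamma]=(P\Gamma^{-1}P^\top)^{-1}$.

**Lemma 1 (Joint convexity).** *The functions $V(x,G)$ and $V(x,[\Gamma])$ are finite, jointly convex in $(x,G)$ and $(x,\Gamma)$ respectively, and nonincreasing in the matrix argument.*

*Proof.* Every interior point is the mean of a distribution with full support, so both functions are finite. The quantity $\operatorname{tr}(P\Gamma^{-1}P^\top C^{-1})$ is nonincreasing in $\Gamma$ and in $C$. Along a segment of pairs $(\Gamma,C)$, diagonalize the two pencils by congruence. The quantity becomes

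$$\sum_{i,j}\frac{\widetilde P_{ij}^2}{(1+sc_i)(1+sg_j)},$$

whose terms are log-convex in $s$. It is therefore jointly convex. The mean $\mu_p$ is linear in $p$, and $C_p$ is concave in the semidefinite order. Mixing two minimizers in (4) now proves convexity. The same argument applies with the identity in place of $P$. $\square$

Thus (5) is a convex program. The next lemma lets us build its feasible points in policy space. Put $\Delta_K^\kappa=\{q\in\Delta_K:q_k>\kappa/K\text{ for all }k\}$. Its image under $q\mapsto\mu_q$ is $X_\kappa$.

**Lemma 2 (Projection).** *Let $u\in C^2(\Delta_K^\kappa)$ be bounded, with positive definite Hessian on $E$. Suppose $V(\mu_q,[\nabla^2u(q)])\le M$ everywhere. Then the infimum in (5) at level $\kappa$ is at most $M\operatorname{osc}u$.*

*Proof.* Add $\epsilon\sum_k(q_k-\kappa/K)\log(q_k-\kappa/K)$ to $u$. This preserves the hypothesis and changes the oscillation by $O(\epsilon)$. Let $\psi(x)$ be the minimum of the lower semicontinuous closure of $u$ over the fiber $\{\mu_q=x\}$.

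For $x\in X_\kappa$ the fiber contains an interior point. Moving a fraction $t$ toward it from a boundary point raises the original $u$ by at most $O(t)$ and lowers the added term by order $t\log(1/t)$. Hence the minimizer $q(x)$ is interior. Apply the implicit function theorem to $\nabla u(q)=P^\top\theta$ and $\mu_q=x$. It gives $\psi\in C^2$, with $\nabla\psi=\theta$ and $\nabla^2\psi(x)=[\nabla^2u(q(x))]$. So $M\psi$ is admissible. Let $\epsilon\to0$. $\square$

An admissible Hessian may vary arbitrarily fast, so a design that suits $x$ may be useless one step away. We repair this with the barrier. Write $\|v\|_z^2=v^\top\nabla^2\phi(z)v$, and let $D_\phi$ be the Bregman divergence. If $t=\|y-z\|_z<1$, then $y\in Y$ and

$$(1-t)\|v\|_z\le\|v\|_y\le\frac{\|v\|_z}{1-t},\qquad D_\phi(y,z)\ge t-\log(1+t). \tag{11}$$

If $z^*$ minimizes $\phi$, then $\phi-\phi(z^*)\le r\log T$ on $Y'=(1-1/T)\overline Y+z^*/T$. These are standard barrier inequalities (Nesterov and Nemirovskii, 1994).

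**Lemma 3 (Stabilization).** *There is a convex $\Psi:Y\to\mathbb R$, tending to infinity at the boundary, with $\sup_{Y'}\Psi-\inf_Y\Psi\le3\omega$. For every $x\in Y$ and $g\in\partial\Psi(x)$, there is $G\succ0$ with $V(x,G)\le1$ and*

$$\Psi(x+v)\ge\Psi(x)+\langle g,v\rangle+\tfrac13\big(v^\top Gv+\lambda\|v\|_x^2\big)\quad\text{whenever }\|v\|_x\le\varrho. \tag{12}$$

*Proof.* Let $\mathcal E_z=\{w:\|w\|_z\le1\}$. For $\|y-z\|_z\le1/3$, let $\psi_z(y)$ be the average of $\psi$ over $y+\delta\mathcal E_z$. Since $y+\frac12\mathcal E_z\subset Y$, convexity gives

$$\psi(y)\le\psi_z(y)\le\psi(y)+2\delta\omega.$$

Define

$$h_z(y)=\psi_z(y)-\lambda D_\phi(y,z)+2\lambda\phi(y),\qquad\Psi(y)=\max_{z:\ \|y-z\|_z\le1/3}h_z(y).$$

By (11), the maximum is over a compact set. Comparison with $z=y$ shows that $0\le\Psi-\psi-2\lambda\phi\le2\delta\omega$. Since $2\lambda r\log T=\omega$, this proves the range bound and the boundary behavior. It also shows that a maximizer has $D_\phi(y,z)\le1/100$, and hence $\|y-z\|_z<1/6$.

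Fix $x$, and let $\mathcal Z=\{z:\|x-z\|_z\le1/4\}$. Suppose $\|y-x\|_x\le\varrho$, and note that $\varrho\le1/20$. By (11), every $z\in\mathcal Z$ has $\|y-z\|_z\le\frac14+\frac1{15}<\frac13$. Every maximizer for $y$ has $\|x-z\|_z\le\frac16+\frac65\cdot\frac1{19}<\frac14$. Therefore

$$\Psi(y)=\max_{z\in\mathcal Z}h_z(y)\quad\text{for }\|y-x\|_x\le\varrho. \tag{13}$$

Each $h_z$ has Hessian $\nabla^2\psi_z+\lambda\nabla^2\phi\succ0$. So $\Psi$ is locally convex, hence convex.

For $z\in\mathcal Z$, let $G_z$ be the average of $\nabla^2\psi$ over $x+\delta(1-\frac1{3r})\mathcal E_z$. This ellipsoid is centered at $x$, so Lemma 1 and Jensen's inequality give $V(x,G_z)\le1$. Since $\|y-x\|_z\le\delta/(3r)$, it lies inside $y+\delta\mathcal E_z$ and fills at least two thirds of that volume. Together with (11), this gives

$$\nabla^2h_z(y)\succeq\tfrac23\big(G_z+\lambda\nabla^2\phi(x)\big).$$

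Taylor's formula proves (12) with $g=\nabla h_z(x)$ and $G=G_z$, for every $z$ active at $x$. By Danskin's formula for (13), every subgradient is a convex combination of these gradients. Take the same combination of the matrices $G_z$ and apply Lemma 1 again. $\square$

**Theorem 4 (Pooled upper bound).** *For every $T\ge3$, the block protocol satisfies*

$$\mathrm{Reg}_T\le13R+O(Br^8\log^4T), \tag{14}$$

*with a numerical implied constant. If $\beta>1/2$, arbitrary play satisfies the same bound.*

*Proof.* We have $\gamma\lambda\varrho=R/(3200r^3\log^2T)$. Also $R^2\ge BT$, because $\mathfrak f\ge1$. Thus $\beta T=O(Br^8\log^4T)$. Regret never exceeds $2T$, so assume $\beta\le1/2$.

Consider a block of $n\le2B$ rounds. Concavity of covariance gives

$$C_p\succeq\tfrac14C_{p^G},\qquad C_p\succeq\tfrac1{4r}\nabla^2\phi(x)^{-1},\qquad C_p\succeq\beta C_{p^0}.$$

Conditionally on the past, $\widehat\theta_t(i)$ is unbiased for the slope of $\ell_t(i,\cdot)$. The three covariance bounds imply

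$$\mathbb E\,\widehat\theta^\top G^{-1}\widehat\theta\le\operatorname{tr}(G^{-1}C_p^{-1})\le4,\qquad\widehat\theta^\top\nabla^2\phi(x)^{-1}\widehat\theta\le4r\,\widehat\theta^\top C_p\widehat\theta\le\frac{16r^2}\beta.$$

Let $L$ be the sum of the slopes of $\bar\ell_t$ over the block, and put $\Xi=Z-L$. The estimation errors are martingale differences in time and conditionally independent across agents. Hence

$$\mathbb E\,\Xi^\top G^{-1}\Xi\le\frac{4n}N,\qquad|\langle L,v\rangle|\le n\|v\|,\qquad|\langle Z,v\rangle|\le\frac{8Br}{\sqrt\beta}\|v\|_x=\frac{\gamma\lambda\varrho}3\|v\|_x. \tag{15}$$

Let $J$ be the objective in (8), and let $J^+=J+\langle Z,\cdot\rangle$. For $\|v\|_x\le\varrho$, Lemmas 3 and 11 give

$$J^+(x+v)-J^+(x)\ge\langle Z,v\rangle+\frac\gamma3v^\top Gv+\frac{\gamma\lambda}3\|v\|_x^2+\frac{\gamma'}2\|v\|^2.$$

By (15), the right side is nonnegative when $\|v\|_x=\varrho$. So the convex function $J^+$ attains its minimum in this ellipsoid. Write $Z=\Xi+L$ and complete two squares to obtain

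$$\mathbb E\big[J^+(x)-\min J^+\big]\le\frac{3\,\mathbb E\,\Xi^\top G^{-1}\Xi}{4\gamma}+\frac{n^2}{2\gamma'}\le\frac{3n}{\gamma N}+\frac{Bn}{\gamma'}. \tag{16}$$

Fix $y\in Y'$. For one parity, telescoping bounds $\sum\langle Z,x-y\rangle$ by the sum of the differences $J^+(x)-\min J^+$ plus the regularizer's range. That range is at most $3\omega\gamma+\gamma'\mathfrak f^2/2=7R/2$. Summing both parities and using unbiasedness,

$$\mathbb E\sum_{\text{blocks}}\langle L,x-y\rangle\le7R+\frac{6\mathfrak b^2T/N+\mathfrak f^2BT}R\le13R.$$

For each action $a_k$, the set $Y'$ contains a point $(1-s)a_k+sw$ with $w\in X$ and $s\le2/T$. Replacing this point by $a_k$ costs at most $4$. Replacing $x$ by the played mean $\mu_p$ costs at most $2\beta T$. $\square$

In (16), the bandit regularizer absorbs the sampling noise, which shrinks with $N$. The full-information regularizer absorbs the true block loss, which grows with $B$.

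## 4 Every Algorithm Yields a Regularizer

For the bandit lower bound we let agents share all data at once. A *strategy* $\sigma$ chooses a joint action $\mathbf a=(a^1,\ldots,a^N)$ by a Borel kernel of the past and observes $\mathbf y\in\mathbb R^N$. Every network algorithm induces a strategy.

A *move* is an affine function $g$ with rational coefficients and $|g|\le1/2$ on $\Omega$. It gives agent $i$ the legal loss $g+\xi_i$. The offsets $\xi_i$ are independent, with density

$$\nu(z)=2\cos^2(\pi z)\,\mathbf 1\{|z|\le1/2\}.$$

The function $\sqrt\nu$ is Lipschitz, $\int\nu'=0$, and $\int(\nu')^2/\nu=4\pi^2$.

Given $q\in\Delta_K$, moves $g_1,\ldots,g_K$, and a joint action $\mathbf a$, put

$$\nu_k(\mathbf y)=\prod_i\nu\big(y_i-g_k(a^i)\big),\qquad\bar\nu=\sum_kq_k\nu_k,\qquad q_k'=\frac{q_k\nu_k}{\bar\nu}.$$

Thus $q'$ is the posterior of a hidden index $k\sim q$ after the move $g_k$. Write $\mathbb E_{\mathbf a}$ for integration against $\bar\nu$. Then $\mathbb E_{\mathbf a}q'=q$.

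**Lemma 5 (One-step inequality).** *Suppose an algorithm guarantees $\mathrm{Reg}_T\le\Lambda$, where $\Lambda>0$. Then there is a convex $u_T:\Delta_K\to[-1,0]$ with the following property. For every $q$ and all moves $g_1,\ldots,g_K$, some joint action satisfies*

$$\sum_kq_k\Big(\frac1N\sum_ig_k(a^i)-g_k(a_k)\Big)\le\frac\Lambda T+\Lambda\,\mathbb E_{\mathbf a}\big[u_T(q')-u_T(q)\big]. \tag{17}$$

*Proof.* A *test* is a finite decision tree with a move at each internal node. It branches on the joint action and on the cell of $\mathbf y$ in a finite partition into rational boxes. It stops at a leaf, after $\tau$ rounds. There are countably many tests. Define

$$v_k(\sigma)=\sup_{\text{tests}}\ \mathbb E\sum_{t\le\tau}\Big(\frac1N\sum_ig_t(A_t(i))-g_t(a_k)-\frac\Lambda T\Big),\qquad U(q)=\inf_\sigma\sum_kq_kv_k(\sigma),$$

with $0\cdot\infty=0$. The function $U$ is concave, and the empty test shows $U\ge0$.

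Restart the given algorithm every $T$ rounds with fresh randomness. Within each period a test, padded with zero losses, is a legal adversary. Each period that the test enters contributes conditional expected regret at most $\Lambda$. The total is at most $\Lambda\,\mathbb E\lceil\tau/T\rceil\le\Lambda+\Lambda\,\mathbb E\tau/T$. Hence $U\le\Lambda$.

Now take any $\sigma$, with first-round law $\sigma(\mathbf a)$ and continuations $\sigma_{\mathbf a,\mathbf y}$. We claim that

$$v_k(\sigma)\ge\sum_{\mathbf a}\sigma(\mathbf a)\Big[\frac1N\sum_ig_k(a^i)-g_k(a_k)-\frac\Lambda T+\int\nu_k(\mathbf y)\,v_k(\sigma_{\mathbf a,\mathbf y})\,d\mathbf y\Big].$$

To see this, enumerate the tests, starting with the empty one. Play $g_k$ and then run the best of the first $n$ tests against the continuation. The selection sets are Borel and these $n$ payoffs are bounded. Finite unions of rational boxes therefore approximate the selection with arbitrarily small loss. Monotone convergence as $n\to\infty$ proves the claim.

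Multiply by $q_k$ and sum. The integrand becomes $\bar\nu\sum_kq'_kv_k(\sigma_{\mathbf a,\mathbf y})\ge\bar\nu\,U(q')$. Bound the average over $\mathbf a$ below by the minimum, and take the infimum over $\sigma$. This gives (17) for $u_T=-U/\Lambda$. $\square$

We use Alexandrov's theorem in the following form (Evans and Gariepy, 1992, Chapter 6). The distributional Hessian of a convex function is a positive semidefinite matrix-valued measure. Almost everywhere, the function has a second-order Taylor expansion, and its Hessian is the density of the absolutely continuous part of that measure.

**Lemma 6 (Scaling limit).** *Suppose $\mathrm{Reg}^*_T<c\sqrt{T/N}$ for infinitely many $T$. Then there is a convex function $u$ on the open simplex, with values in $[-1,0]$, such that*

$$V\big(\mu_q,[\nabla^2u(q)+\kappa I]\big)\le8\pi^2c^2 \tag{18}$$

*for almost every $q$ and every $\kappa>0$.*

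*Proof.* Apply Lemma 5 with $\Lambda=c\sqrt{T/N}$. Along a subsequence, the bounded convex functions $u_T$ converge locally uniformly on the open simplex to a convex function $u$.

Fix a point $q$ where $u$ has a second-order expansion. Put $x=\mu_q$ and $\Gamma=\nabla^2u(q)+\kappa I$. Let $\varphi$ be the quadratic with Hessian $\Gamma$ that agrees with $u$ to first order at $q$. On a small closed ball around $q$, the function $u-\varphi$ has a strict maximum at $q$. Hence $u_T-\varphi$ has maximizers $q_T\to q$ on that ball. All these functions are uniformly bounded on $\Delta_K$. So for large $T$ and every $q'\in\Delta_K$,

$$u_T(q')-u_T(q_T)\le\varphi(q')-\varphi(q_T)+O(|q'-q_T|^3). \tag{19}$$

In this proof, implied constants may depend on everything except $T$, $\mathbf y$, and $q'$.

Fix $m\in\mathbb R^r$ and a linear map $Q:\mathbb R^r\to E$ with rows $Q_k$. Put $s=(NT)^{-1/2}$. Choose moves with

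$$g_k(a)=s\,\langle m-Q_k/q_k,\ a-x\rangle+o(s).$$

Apply (17) at $q_T$, and pass to a subsequence on which $\mathbf a$ is constant. Since $\sum_kQ_k=0$, its left side is

$$s\Big(\operatorname{tr}(PQ)+\frac1N\sum_i\langle m,a^i-x\rangle\Big)+o(s).$$

For the right side, consider $w_T=\sqrt{\bar\nu}\,(q'-q_T)/s$, set to zero where $\bar\nu=0$. The Lipschitz property gives $|\sqrt{\nu_k}-\sqrt{\nu_j}|=O(s)$. Also $\nu_k=O(\bar\nu)$, because $q_T$ stays away from the boundary. Hence $|\nu_k-\bar\nu|=O(s\sqrt{\bar\nu})$. Thus $w_T$ is uniformly bounded and is supported in $[-1,1]^N$.

At each point outside $[-\frac12,\frac12]^N$, the function $w_T$ is eventually zero. Inside the open cube, $q'-q_T\to0$ and

$$w_T(\mathbf y)\to\Big(\prod_i\nu(y_i)\Big)^{1/2}\sum_i\frac{\nu'(y_i)}{\nu(y_i)}\,Q(a^i-x).$$

The linear term in (19) has mean zero. By dominated convergence the cubic term has mean $o(s^2)$, and

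$$\mathbb E_{\mathbf a}\big[u_T(q')-u_T(q_T)\big]\le2\pi^2s^2\sum_i\|Q(a^i-x)\|_\Gamma^2+o(s^2),$$

where $\|v\|_\Gamma^2=v^\top\Gamma v$. We have $\Lambda/T=cs$ and $\Lambda s^2=cs/N$. Divide (17) by $s$ and take the limit. The empirical distribution $p$ of $a^1,\ldots,a^N$ then satisfies

$$\operatorname{tr}(PQ)+\langle m,\mu_p-x\rangle-2\pi^2c\sum_kp_k\|Q(a_k-x)\|_\Gamma^2\le c. \tag{20}$$

The left side of (20) is concave in $(Q,m)$ and linear in $p\in\Delta_K$. By the minimax theorem, a single $p$ satisfies (20) for all $(Q,m)$. Varying $m$ forces $\mu_p=x$. Put $H=P\Gamma^{-1}P^\top$ and take $Q=\Gamma^{-1}P^\top W$. Then

$$\operatorname{tr}(HW)-2\pi^2c\operatorname{tr}(W^\top HWC_p)\le c\quad\text{for all }W\in\mathbb R^{r\times r}.$$

If $C_pz=0$ for some $z\ne0$, a large multiple of $zz^\top$ violates this inequality. So $C_p\succ0$. Taking $W=C_p^{-1}/(4\pi^2c)$ gives $\operatorname{tr}(HC_p^{-1})\le8\pi^2c^2$, which proves (18). $\square$

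**Theorem 7 (Bandit lower bound).** *On every graph with $N$ agents,*

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}^*_T}{\sqrt T}\ge\frac{\mathfrak b}{9\sqrt N}.$$

*Proof.* Take $c$ and $u$ as in Lemma 6. Let $\zeta$ be a smooth symmetric probability density on $E$, supported in a ball of radius less than $\kappa/K$. On $\Delta_K^\kappa$ define

$$\widetilde u(q)=(u*\zeta)(q)+\tfrac\kappa2|q|^2.$$

The singular part of the Hessian of $u$ is positive semidefinite. Therefore $\nabla^2\widetilde u\succeq(\nabla^2u+\kappa I)*\zeta$. Lemma 1, Jensen's inequality, and (18) give $V(\mu_q,[\nabla^2\widetilde u(q)])\le8\pi^2c^2$ everywhere on $\Delta_K^\kappa$. Also $\operatorname{osc}\widetilde u\le1+\kappa/2$. Apply Lemma 2 and let $\kappa\to0$. This gives $\mathfrak b\le\sqrt8\,\pi c<9c$. $\square$

## 5 Minimax Regret

Lemma 12 in Appendix A supplies the network lower bound $\mathfrak f\sqrt B/6$. We can now combine the three estimates.

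**Theorem 8 (Every action set and every graph).** *For every finite action set and every connected graph,*

$$\frac1{15}\left(\frac{\mathfrak b}{\sqrt N}+\mathfrak f\sqrt B\right)\le\liminf_{T\to\infty}\frac{\mathrm{Reg}^*_T}{\sqrt T}\le\limsup_{T\to\infty}\frac{\mathrm{Reg}^*_T}{\sqrt T}\le13\left(\frac{\mathfrak b}{\sqrt N}+\mathfrak f\sqrt B\right).$$

*Proof.* The upper bound is Theorem 4. Let $c$ be the lower limit. Theorem 7 gives $\mathfrak b/\sqrt N\le9c$, and Lemma 12 gives $\mathfrak f\sqrt B\le6c$. Add these inequalities. $\square$

**Corollary 9 (Universality for one agent).** *For $N=1$ and all large $T$, the minimax pseudo-regret is $\Theta(\mathfrak b\sqrt T)$. Follow-the-regularized-leader with the estimator (10) attains this rate.*

The corollary uses $\mathfrak f\le\sqrt2\,\mathfrak b$, which is part of the next statement. Appendix B proves it.

**Proposition 10 (Evaluating the constants).** *All implied constants below are numerical.*

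*(a) Every action set satisfies $1\le\mathfrak f^2\le\min\{4r,\ 2\log K,\ 2\mathfrak b^2\}$ and $\mathfrak b^2\le r\log K$.*

*(b) Every ellipsoid $\mathcal E\supseteq\Omega$ satisfies*

$$\mathfrak b\ge\frac r2\left(\frac{\operatorname{vol}X}{\operatorname{vol}\mathcal E}\right)^{1/r}. \tag{21}$$

*In particular, $\mathfrak b^2\gtrsim r$ for every action set.*

*(c) The cube $\{\pm1\}^r$ has $\mathfrak f^2\asymp r$ and $\mathfrak b^2\asymp r^2$.*

*(d) For $r\ge2$ and $\epsilon\le1/2$, a maximal $\epsilon$-separated subset of the unit sphere has $\mathfrak f^2\asymp1$ and $\mathfrak b^2\asymp r\log K$.*

*(e) The set $(\{\pm1\}^d\times\{0\})\cup\{(0,e_j):j\le d^2\}\subset\mathbb R^{d+d^2}$ has $\mathfrak f^2\asymp\log K\asymp\sqrt r$ and $\mathfrak b^2\asymp r$.*

**Where pooling saturates.** At a fixed diameter, additional agents improve the order of the regret until $N\asymp\mathfrak b^2/(B\mathfrak f^2)$. On a sphere net, the network term contains neither the dimension nor $\log K$, while the bandit term needs both. For points on a circle, the regret is of order $\sqrt{(B+(\log K)/N)T}$. No bound on the useful number of agents can therefore depend on the dimension alone. Example (e) goes the other way. There, (1) overstates the bandit term by a factor $r^{1/4}$.

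**Computational cost.** Program (5) is convex but infinite-dimensional. We make no claim that it, or the update (8), can be solved efficiently for a general action set.

## 6 Discussion

In (1), entropy does two jobs at once. It controls the sampling noise and the movement caused by a block of true losses. The best regularizers for these jobs can be very different. Their sum is optimal, and joint convexity of (2) is what allows the bandit regularizer to be pooled.

Theorem 8 has three limits. Its lower bound gives no estimate of the horizon at which the rate takes hold. Its bandit lower bound uses an adaptive adversary, and we do not know whether an oblivious one forces the same order on every set. It also uses offsets. Without them, some sets are easier, since the Euclidean ball then admits regret $\widetilde O(\sqrt{rT})$ (Bubeck et al., 2012; Mayo, 2026). Theorem 4 is unaffected by all three.

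## A The Full-Information Constant

The first lemma is Pisier's construction.

**Lemma 11 (Full-information regularizer).** *There is a convex $\psi_{\rm f}$ on $\operatorname{int}X$ with $\operatorname{osc}\psi_{\rm f}\le\mathfrak f^2/2$ such that, for every $g'\in\partial\psi_{\rm f}(x)$,*

$$\psi_{\rm f}(x+v)\ge\psi_{\rm f}(x)+\langle g',v\rangle+\tfrac12\|v\|^2.$$

*Proof.* Let $-2\psi_{\rm f}(x)$ be the supremum in (6) over martingales that start at $x$. Prefixing a step $\pm v$ gives

$$\psi_{\rm f}(x+v)+\psi_{\rm f}(x-v)-2\psi_{\rm f}(x)\ge\|v\|^2.$$

So $t\mapsto\psi_{\rm f}(x+tv)-t^2\|v\|^2/2$ is bounded and midpoint convex on an open interval. It is therefore convex, which gives the claim. $\square$

The next proof repeats each loss at distant agents, as in Wan et al. (2024).

**Lemma 12 (Network lower bound).** *Even against oblivious adversaries, $\liminf_T\mathrm{Reg}_T^*/\sqrt T\ge\mathfrak f\sqrt B/6$.*

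*Proof.* Put $h=\lceil B/2\rceil$. If $D\ge1$, take two agents at distance $D$. At least half of all agents are at distance $h$ or more from one of them. Call that one the target and call those agents remote. If $N=1$, the single agent has both roles.

Suppose an algorithm has regret at most $c\sqrt T$ for infinitely many $T$, with $c>0$. Fix a martingale in (6), and let $S>0$ be its expected sum. Put $\epsilon=4c/\sqrt T$. Replace each nonzero increment $\pm v$ by a simple random walk with steps $\pm v/n$, where $n=\lceil\|v\|/\epsilon\rceil$, stopped on reaching $\pm v$. This walk takes $n^2$ steps in expectation.

Choose a legal loss $\ell_v$ whose slope has inner product $\|v\|$ with $v$. When the walk takes a step of sign $\sigma$, give each remote agent the loss $-\sigma\ell_v$ for $h$ rounds. All other losses are zero.

The target cannot learn $\sigma$ before those rounds end, so its expected global loss is zero. By the martingale property, the final point of the process has expected loss $-\|v\|/n$ under $-\sigma\ell_v$. The target's expected regret against that point is thus at least

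$$\frac h2\,\mathbb E\sum n\|v\|\ge\frac{hS}{2\epsilon},$$

where the sum is over the original increments. The total number of rounds $\tau$ has mean $(1+o(1))hS/\epsilon^2$.

Restart the algorithm every $T$ rounds. Given all the signs, the losses are oblivious and the final point is a fixed mixture of actions. The regret is then at most $c\sqrt T(1+\tau/T)$. Taking expectations and dividing by $\sqrt T$,

$$\frac{hS}{8c}\le c+(1+o(1))\frac{hS}{16c}.$$

Hence $c^2\ge hS/16\ge BS/32$. Take the supremum over martingales. $\square$

## B Proof of Proposition 10

**(a)** One step from the midpoint of two actions with losses $1$ and $-1$ gives $\mathfrak f\ge1$. John's theorem gives a Euclidean norm with $\|v\|\le|v|\le\sqrt r\|v\|$. Martingale increments are orthogonal in that norm, and $X$ has $\|\cdot\|$-diameter $2$. So $\mathfrak f^2\le4r$.

Next, write the terminal value of a martingale as $\mu_q$, and let $q_t$ be the conditional expectation of $q$ after $t$ steps. Then $\|M_t-M_{t-1}\|\le\|q_t-q_{t-1}\|_1$. Pinsker's inequality and telescoping of entropy give $\mathfrak f^2\le2\log K$.

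If $\operatorname{tr}(G^{-1}C_p^{-1})\le1$, then $G\succeq C_p^{-1}$. Legal slopes satisfy $\theta^\top C_p\theta\le1$, so $\|v\|^2\le v^\top Gv$. Admissible functions are thus $1$-strongly convex. Shrink a martingale toward $\bar a$ by the factor $1-2\kappa$, so that it lies in $X_\kappa$. Telescoping $\psi$ and letting $\kappa\to0$ gives $\mathfrak f^2\le2\mathfrak b^2$.

For the last claim, let $\Gamma$ be the restriction of the form $\sum_kv_k^2/h_k$ to $E$, and put $x=\mu_q$. Then

$$\theta^\top P\Gamma^{-1}P^\top\theta=\max_{v\in E}\sum_k\big(2v_k\langle a_k-x,\theta\rangle-v_k^2/h_k\big)\le\sum_kh_k\langle a_k-x,\theta\rangle^2.$$

Taking $p=q$ in (4) gives

$$V(\mu_q,[\Gamma])\le\sum_k\frac{h_k}{q_k}\,\tau_k,\qquad\tau_k=q_k(a_k-x)^\top C_q^{-1}(a_k-x). \tag{22}$$

The sum of the leverages $\tau_k$ over any set of actions is at most the rank of its vectors $a_k-x$. Negative entropy has $h_k=q_k$, so Lemma 2 gives $\mathfrak b^2\le r\log K$.

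**(b)** Definition (5) is affine invariant, so let $\mathcal E$ be the unit ball. Then $\operatorname{tr}C_p\le1$ and $\det C_p\le r^{-r}$. The arithmetic-geometric mean inequality gives $\det\nabla^2\psi\ge r^{2r}$ for every admissible $\psi$.

By the Blaschke–Santaló inequality (Schneider, 2014), we can place the origin inside $Y=X_\kappa$ so that its polar satisfies $\operatorname{vol}Y\cdot\operatorname{vol}Y^\circ\le(\operatorname{vol}\mathcal E)^2$. Put $w=\operatorname{osc}\psi$. If $x\in Y/2$ and $y\in Y$, then $x+y/2\in Y$, so $\langle\nabla\psi(x),y\rangle\le2w$. The injective map $\nabla\psi$ therefore sends $Y/2$ into $2wY^\circ$. Change of variables gives

$$r^{2r}\,2^{-r}\operatorname{vol}Y\le(2w)^r(\operatorname{vol}\mathcal E)^2/\operatorname{vol}Y.$$

Letting $\kappa\to0$ proves (21).

Now normalize the design $p^0$ to have mean zero and covariance $I/r$. Then $\Omega$ lies in the unit ball. The determinant of $r+1$ independent vectors $(1,a)$ with $a\sim p^0$ has second moment $(r+1)!\,r^{-r}\ge e^{-r}$. So $X$ contains a simplex of volume at least $e^{-r/2}/r!$. The unit ball has volume at most $(2\pi e/r)^{r/2}$. Hence (21) gives $\mathfrak b\gtrsim\sqrt r$.

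**(c)** Revealing the coordinates of a random vertex one at a time gives $\mathfrak f^2\ge r$. Equation (21) with the ball of radius $\sqrt r$ gives $\mathfrak b\gtrsim r$. Part (a) supplies both upper bounds.

**(d)** The set $X$ contains the ball of radius $t_0=1-\epsilon^2/2$, and $K\le(3/\epsilon)^r$. Thus $\|v\|\le|v|/t_0$, and orthogonality gives $\mathfrak f^2\le t_0^{-2}\le2$.

Let $\psi$ be admissible, and fix $x$ with $|x|=t>0$. Put $G=\nabla^2\psi(x)$, and let $C$ be the covariance of a minimizer in (4). Write $G_0$ and $C_0$ for their compressions to $x^\perp$. In the identity

$$\operatorname{tr}(G^{-1}C^{-1})=\max_W\big[2\operatorname{tr}W-\operatorname{tr}(W^\top GWC)\big],$$

restrict $W$ to operators on $x^\perp$. This shows $\operatorname{tr}(G_0^{-1}C_0^{-1})\le1$. Also $\operatorname{tr}C_0\le1-t^2$. Three uses of the arithmetic-geometric mean inequality give

$$\operatorname{tr}(G_0^{-1}C_0^{-1})\cdot\operatorname{tr}G_0\cdot\operatorname{tr}C_0\ge(r-1)^3.$$

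Let $\bar\psi(t)$ be the average of $\psi$ on the sphere of radius $t$. The spherical Laplacian has mean zero, so the average of $\operatorname{tr}G_0$ on that sphere is $(r-1)\bar\psi'(t)/t$. Therefore

$$\bar\psi'(t)\ge\frac{(r-1)^2\,t}{1-t^2}.$$

Every ball of radius less than $t_0$ about the origin lies in $X_\kappa$ for small $\kappa$. Integration and $1-t_0^2\le\epsilon^2$ give

$$\mathfrak b^2\ge(r-1)^2\log(1/\epsilon)\gtrsim r\log K.$$

Part (a) gives the matching upper bound.

**(e)** Here $r=d^2+d$ and $K=2^d+d^2$. The martingale from (c) and part (a) give $\mathfrak f^2\asymp d$. Part (b) gives $\mathfrak b^2\gtrsim r$. For the upper bound, combine entropy with the square-root potential of Audibert and Bubeck (2009):

$$u(q)=\frac1d\sum_{\text{cube}}q_k\log q_k-\frac1d\sum_{\text{extra}}\sqrt{q_k}.$$

Its oscillation is at most $3$. It has $h_k=dq_k$ on the cube and $h_k=4dq_k^{3/2}$ on the extra arms. The cube leverages sum to at most $d+1$, and each other leverage is at most one. So (22) is at most

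$$d(d+1)+4d\sum_{\text{extra}}\sqrt{q_k}\le6d^2.$$

Lemma 2 gives $\mathfrak b^2\le18d^2$. $\square$
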